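\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,algorithm,algpseudocode}
\usepackage[total={6.4in,8.6in]}{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{\bf\Large Least-Regret Interval Estimation for Optimal Policy Evaluation under Any No-Regret Bandit Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval for the value of the optimal policy tells an experimenter whether a bandit experiment is worth continuing. Available intervals rely on forced exploration, known propensities, or a particular algorithm. We show that in a linear contextual bandit with finitely many actions, sublinear regret is all that needs to be known about the algorithm. The proposed \underline{lea}st-\underline{r}egret i\underline{n}terval estimation (LEARN) adds to the average reward the smallest average regret that is compatible with the data. If the optimal action is unique, the estimator is asymptotically normal with the variance of an oracle that always acts optimally. The algorithm may be unknown and deterministic, its average regret may vanish arbitrarily slowly, and its design matrix may be singular. Neither clipping nor a margin condition is used. If actions with equal noise variance tie, the limiting coverage error can be made smaller than any prescribed tolerance without lengthening the interval. A weighted version handles algorithms that never stop exploring. Together these results cover every case of the main theorem of Shen, Cai and Song, under weaker assumptions and with a variance that is never larger.
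\end{abstract}

\section{Introduction}

Bandit algorithms assign treatments, prices and recommendations so that the loss against the best policy, the regret, stays small. A regret bound does not say how good that best policy is. Its mean outcome, the optimal value $V^*$, has to be inferred from the data that the algorithm happened to collect.

\citet{shen2024} solved this problem for a two-armed linear model. Their Theorem~3 shows that a doubly robust estimator, DREAM, is asymptotically normal at rate $\sqrt T$ under the upper confidence bound (UCB), Thompson sampling (TS) and $\epsilon$-greedy (EG) algorithms. It assumes bounded nondegenerate contexts, a margin condition, and a consistent estimate of the probability of exploration. It also assumes \emph{clipping}: the smallest eigenvalue of each arm's design matrix must grow at least like $tp_t$, where $tp_t^2\to\infty$. We ask how much of this is needed.

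\subsection{Related Works and Challenges}

There are three difficulties. First, clipping conflicts with the purpose of the algorithm. It makes the number of pulls of each arm grow faster than $\sqrt T$. If one arm is uniformly worse than the other, this excludes every algorithm with $O(\sqrt T)$ regret. Without clipping, however, part of the reward model may not be estimable at all.

Second, assignment probabilities are often unavailable. They equal zero or one for a deterministic algorithm, they may not have been logged, and they need not converge when actions tie.

Third, the average reward is biased by the average regret, which can be of much larger order than $T^{-1/2}$. Correcting it requires an estimate of the cumulative regret with error $o_p(\sqrt T)$. The usual confidence ellipsoid \citep{abbasi2011} carries a factor $\sqrt{\log T}$, which is unavoidable for general adaptive designs \citep{lattimore2023}. When no rate for the regret is known, we cannot afford any diverging factor.

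The closest results are the following. \citet{chambaz2017} infer the optimal value and the pseudo-regret under their own randomized design, and \citet{chen2021} treat EG. \citet{duan2024} use the sample mean for the optimal value under a greedy algorithm, in a sparse model with margin and covariate diversity conditions. For independent data with overlap, ties are handled by \citet{luedtke2016} and \citet{whitehouse2025}. Most recently, \citet{whitehouse2026} obtain normal inference from bandit data, without margin or uniqueness conditions, for the gain of the best policy in a class over a baseline. They need no reward model, but their propensities must be known and at least of order $t^{-c}$ for some $c<1$.

Another line of work treats fixed linear functionals through stability of the design \citep{fan2025,zshen2026}. For such functionals, uniformly valid short intervals cost regret \citep{ma2026}. We know of no earlier result that gives inference for $V^*$ from a no-regret guarantee alone.

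\subsection{Our Contributions}

\textbf{First, we show that the realized regret of any no-regret algorithm can be estimated from its log with error $o(\sqrt T)$, with any prescribed confidence} (Theorem~\ref{thm:regret}). Two lemmas make this possible. A suitably weighted least squares fit has in-sample $L_{3/2}$ error $O_p(T^{-1/2})$ under \emph{every} algorithm, with no logarithm and no eigenvalue condition. An extrapolation inequality then carries this accuracy over to optimal actions that were not played.

\textbf{Second, we obtain Wald intervals for $V^*$ without clipping, propensities or a margin condition.} Under sublinear regret the interval has the oracle length (Theorem~\ref{thm:main}). Under persistent exploration a weighted version has variance at most that of DREAM (Theorem~\ref{thm:persist}). Any finite number of actions is allowed, and the features need only a second moment.

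Several ingredients are borrowed. Minimizing over a confidence set is the pessimism principle of offline learning \citep{jin2021,li2022}. The regression weights are those of \citet{lewis1978}, computed as in \citet{cohen2015}, and they resemble bounded-influence weights \citep{krasker1982}. Chaining for bandit data is used by \citet{zhan2024}, and the span of the optimal features appears in the regret analysis of \citet{hao2020}. \citet{luedtke2020} showed that learning a policy costs $o_p(T^{-1/2})$ at a fixed distribution even without a margin. Our weighted version uses balancing weights in the manner of \citet{zubizarreta2015} and \citet{athey2018}.

Section~\ref{sec:form} sets up the problem, Section~\ref{sec:method} defines the method, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses monitoring and limitations. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

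\subsection{Framework}

At round $t$, a context $x_t\sim P_{\mathcal X}$ is drawn independently of the history $\mathcal H_{t-1}=\{x_i,a_i,r_i\}_{i<t}$. An action $a_t$ is chosen from a set $\mathcal A$ of size $K<\infty$, and the reward is
\[
r_t=\mu(x_t,a_t)+e_t,\qquad \mu(x,a)=\phi(x,a)^\top\beta .
\]
The feature map $\phi:\mathcal X\times\mathcal A\to\R^d$ is known and $\beta$ is unknown. Given $(\mathcal H_{t-1},x_t,a_t)$, the noise $e_t$ is centered and $\sigma$-subgaussian, with variance $s^2(x_t,a_t)$. In the \emph{separate-arm model}, $\phi(x,a)$ places $x$ in the $a$th block and $s^2(x,a)=\sigma_a^2$. \citet{shen2024} study this model with $K=2$.

Let $\mu^*(x)=\max_a\mu(x,a)$, let $\mathcal A^*(x)$ be the set of maximizers, and let $\pi^*(x)$ be its first element. The target is $V^*=\E\mu^*(x)$. We call the optimum \emph{unique} if $|\mathcal A^*(x)|=1$ almost surely. Write
\[
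\phi_t=\phi(x_t,a_t),\qquad \phi^*(x)=\phi\{x,\pi^*(x)\},\qquad L(x)=\max_a\|\phi(x,a)\|.
\]
For a sequence $f=(f_t)$ put $\|f\|_{p,T}=(T^{-1}\sum_{t\le T}|f_t|^p)^{1/p}$. For $u\in\R^d$ define the seminorm
\[
|u|_p=\Big(\frac1T\sum_{t=1}^T|\phi_t^\top u|^p\Big)^{1/p},
\]
which is nondecreasing in $p$. Limits are taken as $T\to\infty$ with the environment fixed.

\subsection{Bandit Algorithms}

An algorithm is any rule, randomized or not, that selects $a_t$ from $(\mathcal H_{t-1},x_t)$. It may depend on the horizon $T$, and the analyst need not know it. Its realized regret is
\[
R_T=\sum_{t=1}^T\{\mu^*(x_t)-\mu(x_t,a_t)\}.
\]
For bounded features, UCB as tuned by \citet{abbasi2011} and TS as tuned by \citet{agrawal2013} have regret of order $\sqrt T$ up to logarithms. We will need only $R_T=o_p(T)$.

\subsection{Frequency of Exploration}

Let $\bar\kappa_T=T^{-1}\#\{t\le T:a_t\notin\mathcal A^*(x_t)\}$. This frequency appears only in the analysis and is never estimated. Let $\Delta(x)$ be the smallest positive gap $\mu^*(x)-\mu(x,a)$, with $\Delta(x)=\infty$ if all actions tie. For every $y>0$,
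\begin{equation}\label{eq:kappa}
\bar\kappa_T\le\frac{R_T}{Ty}+\frac1T\sum_{t=1}^T\I\{\Delta(x_t)\le y\},
\qquad
\frac{R_T}{T}\le2\|\beta\|\,\|L\|_{2,T}\,\bar\kappa_T^{1/2}.
\end{equation}
Since $\Delta(x)>0$, we have $\Pr\{\Delta(x)\le y\}\to0$ as $y\downarrow0$. Hence, when $\E L(x)^2<\infty$, the statements $R_T/T\to0$ and $\bar\kappa_T\to0$ are equivalent, both in probability and almost surely.

\section{Least-Regret Interval Estimation}\label{sec:method}

Let $\bar r_T$ be the average reward. An analyst who knew $R_T$ could compute the oracle average
\begin{equation}\label{eq:oracle}
\overline V_T=\bar r_T+\frac{R_T}{T}=\frac1T\sum_{t=1}^T\{\mu^*(x_t)+e_t\}.
\end{equation}
Now $R_T=R_T(\beta)$, where
\[
R_T(b)=\sum_{t=1}^T\Big\{\max_a\phi(x_t,a)^\top b-\phi_t^\top b\Big\}.
\]
Plugging an estimate into this function is unsafe, because a rarely played arm may look good by chance. We instead take its smallest plausible value.

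The pilot estimator is weighted least squares:
\begin{equation}\label{eq:pilot}
\widetilde\beta=\Lambda^+\frac1T\sum_{t=1}^T\omega_t\phi_tr_t,\qquad
\Lambda=\frac1T\sum_{t=1}^T\omega_t\phi_t\phi_t^\top,\qquad
\omega_t=(\phi_t^\top\Lambda^+\phi_t)^{-1/4}.
\end{equation}
Here $\Lambda^+$ is the pseudoinverse, and rounds with $\phi_t=0$ are left out of the sums. The last two equations have a unique positive solution. Indeed, changing each $\log\omega_t$ by at most $y$ changes each $\log(\phi_t^\top\Lambda^+\phi_t)$ by at most $y$, so iterating the equations is a contraction with factor $1/4$.

For a radius $\lambda>0$, define
\begin{equation}\label{eq:learn}
\mathcal C_T(\lambda)=\Big\{b:|b-\widetilde\beta|_{4/3}\le\frac{\lambda}{\sqrt T}\Big\},\qquad
\widehat R_T=\inf_{b\in\mathcal C_T(\lambda)}R_T(b),\qquad
\widehat V_T=\bar r_T+\frac{\widehat R_T}{T}.
\end{equation}
This is a convex program in $d$ variables. The set $\mathcal C_T(\lambda)$ may be unbounded. An exponent below $2$ lets us avoid a logarithm in the radius, and an exponent above $1$ keeps the error from concentrating on a few rounds. Algorithm~\ref{alg} summarizes the method.

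\begin{algorithm}[h]
\caption{LEARN}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: the log $\{x_t,a_t,r_t\}_{t\le T}$, a radius $\lambda$ and a level $\alpha$;
\State (1) Compute $\widetilde\beta$ from \eqref{eq:pilot};
\State (2) Compute $\widehat R_T$ and $\widehat V_T$ from \eqref{eq:learn};
\State (3) Set $\widehat\sigma_T^2=T^{-1}\sum_t(r_t-\bar r_T)^2$;
\State (4) Report $\widehat V_T\pm z_{\alpha/2}\widehat\sigma_T/\sqrt T$.
\end{algorithmic}
\end{algorithm}

If the algorithm explores at a constant rate, we use a weighted version with a cap $M>0$. Let
\[
\underline\mu_t=\max_a\ \inf_{b\in\mathcal C_T(T^{1/4})}\phi(x_t,a)^\top b,
\]
let $\widehat a_t$ attain this maximum, and put $\widehat m=T^{-1}\sum_t\phi(x_t,\widehat a_t)$. Let $\psi$ denote truncation to $[-M,M]$, and let $H(y)=\int_0^y\psi$ be the Huber function. The weights are $\widehat w_t=\psi(\phi_t^\top\widehat\gamma)$, where
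\begin{equation}\label{eq:gamma}
\widehat\gamma=\argmin_{\gamma\in\R^d}\Big\{\frac1T\sum_{t=1}^TH(\phi_t^\top\gamma)-\widehat m^\top\gamma+\frac{\|\gamma\|^2}{2T}\Big\}.
\end{equation}
The estimator is
\begin{equation}\label{eq:weighted}
\widehat V_{T,M}=\inf_{b\in\mathcal C_T(\lambda)}F(b),\qquad
F(b)=\frac1T\sum_{t=1}^T\Big\{\max_a\phi(x_t,a)^\top b+\widehat w_t(r_t-\phi_t^\top b)\Big\}.
\end{equation}
Its variance estimate $\widehat\sigma_{T,M}^2$ is the sample variance of $\underline\mu_t+\widehat w_t(r_t-\phi_t^\top\widetilde\beta)$. Setting all weights to one in \eqref{eq:weighted} recovers $\widehat V_T$.

\section{Theoretical Results}\label{sec:theory}

We use one assumption on the environment, together with one of two alternative assumptions on the algorithm.

\begin{assumption}[Second Moment]\label{as:mom}
$\E L(x)^2<\infty$.
\end{assumption}

\begin{assumption}[No Regret]\label{as:nr}
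$R_T/T\to0$ in probability.
\end{assumption}

\begin{assumption}[Limiting Allocation]\label{as:lim}
There is a nonrandom kernel $\bar\pi(a\mid x)$ such that, for every bounded measurable $f$,
\[
\frac1T\sum_{t=1}^Tf(x_t,a_t)\overset{p}{\longrightarrow}\Eb f:=\E\sum_a\bar\pi(a\mid x)f(x,a).
\]
Moreover, $\phi^*(x)$ lies almost surely in the range $W$ of the matrix $\Gamma=\Eb(\phi\phi^\top)$.
\end{assumption}

Assumption~\ref{as:nr} specifies no rate and does not require the allocation among tied actions to converge. Assumption~\ref{as:lim} allows linear regret and a singular $\Gamma$. Neither places a lower bound on the frequency of suboptimal actions.

\subsection{Bounding the Error of the Estimated Regret}

Let $\xi_T=\sqrt T\,|\widetilde\beta-\beta|_{3/2}$, and let $\xi_n$ be the same quantity computed from the first $n$ rounds.

\begin{lemma}[Tail bound for the pilot estimator]\label{lem:pilot}
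There is a constant $c_{d,K}$, depending only on $d$ and $K$, such that for every algorithm, every $T\ge1$ and every $\delta\in(0,1)$,
\[
\Pr\Big\{\max_{T/2<n\le T}\xi_n>\lambda(\delta)\Big\}\le\delta,
\qquad\text{where }\lambda(\delta)=c_{d,K}\,\sigma\sqrt{\log(\ee/\delta)}.
\]
\end{lemma}

This controls the fit only at the actions that were played. To estimate the regret we also need accuracy at an optimal action in the rounds where none was played. Define
\[
h_u(x)=\min_{a\in\mathcal A^*(x)}|\phi(x,a)^\top u|.
\]

\begin{lemma}[Extrapolation]\label{lem:extra}
Under Assumption~\ref{as:mom}, there are constants $\varepsilon_0>0$ and $C_0<\infty$, depending only on $(P_{\mathcal X},\phi,\beta)$, and events $G_T$, depending only on the contexts, with the following properties. Almost surely, $G_T$ holds for all large $T$. On $G_T$ we have $\|L\|_{2,T}^2\le\E L(x)^2+1$, and for all $u\in\R^d$ and $y>0$,
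\[
\#\{t\le T:h_u(x_t)>y\}\le\varepsilon_0T
\quad\Longrightarrow\quad
h_u(x_t)\le C_0\,y\,L(x_t)\ \text{ for all }t\le T.
\]
\end{lemma}

The minimum in $h_u$ is what accommodates ties. The constants do not depend on which optimal actions the algorithm prefers.

\begin{thm}[Estimation of the regret]\label{thm:regret}
Suppose Assumption~\ref{as:mom} holds. There is a constant $C_1$, depending only on $(P_{\mathcal X},\phi,\beta)$, such that for every algorithm, every $T$ and every $\lambda>0$:

(i) if $\xi_T\le\lambda$, then $\widehat R_T\le R_T$;

(ii) on $G_T\cap\{\bar\kappa_T\le\varepsilon_0/2\}$, we have $R_T-\widehat R_T\le C_1(\lambda+\xi_T)\,\bar\kappa_T^{1/4}\sqrt T$.
\end{thm}

Take $\lambda=\lambda(\delta)$. Part (i) makes $\widehat R_T$ a finite-sample lower confidence bound for the regret of any algorithm. Part (ii) shows that this bound is accurate to $o_p(\sqrt T)$ whenever the regret is sublinear, even if it is as large as $T/\log\log T$.

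\subsection{Asymptotic Normality and Efficiency for LEARN}

Define the oracle variance
\[
\sigma_*^2=\Var\{\mu^*(x)\}+\E s^2\{x,\pi^*(x)\}.
\]

\begin{thm}[Asymptotic normality under any no-regret algorithm]\label{thm:main}
Suppose Assumptions~\ref{as:mom} and \ref{as:nr} hold.

(i) If the optimum is unique, then for every fixed $\lambda>0$,
\[
\widehat V_T=\overline V_T+o_p(T^{-1/2}),\qquad
\sqrt T(\widehat V_T-V^*)\overset{D}{\longrightarrow}\mathcal N(0,\sigma_*^2),\qquad
\widehat\sigma_T^2\overset{p}{\longrightarrow}\sigma_*^2 .
\]

Now allow ties, and suppose that $s^2(x,\cdot)$ is constant on $\mathcal A^*(x)$.

(ii) If $\sigma_*>0$, then for every $\delta\in(0,1)$ and every fixed $\lambda\ge\lambda(\delta)$,
\[
\limsup_{T\to\infty}\ \sup_{z\in\R}\Big|\Pr\Big\{\frac{\sqrt T(\widehat V_T-V^*)}{\widehat\sigma_T}\le z\Big\}-\Phi(z)\Big|\le\delta,
\]
and every limit point of the coverage of Algorithm~\ref{alg} is within $\delta$ of $1-\alpha$.

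(iii) If $\lambda=\lambda_T\to\infty$ and $\lambda_T^4\bar\kappa_T\to0$ in probability, then all conclusions of (i) hold.
\end{thm}

Part (i) requires no knowledge of $\sigma$ or $c_{d,K}$. In part (ii) the length of the interval does not depend on $\lambda$. Part (iii) applies with $\lambda_T=\log T$ if $R_T=O_p(T^{1-c})$ and $\Pr\{\Delta(x)\le y\}=O(y^{c'})$ for some $c,c'>0$; take $y=T^{-c/2}$ in \eqref{eq:kappa}.

For comparison, the limiting variance of DREAM is
\[
\sigma_{DR}^2=\Var\{\mu^*(x)\}+\E\frac{\sigma^2_{\pi^*(x)}}{1-\kappa_\infty(x)},
\]
where $\kappa_\infty(x)$ is the limiting probability of a suboptimal action at $x$. In \citet{shen2024}, $\kappa_\infty=0$ for UCB, for TS, and for EG with $\epsilon_t\to0$. This implies Assumption~\ref{as:nr}, and their margin condition implies uniqueness. In these cases part (i) gives their limit law without their other conditions.

A standard argument shows that, in the Gaussian model, no additional exploration can improve on $\sigma_*^2$.

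\begin{prop}[Lower bound over all algorithms]\label{prop:eff}
Suppose the features are bounded, $\phi(x,a)^\top\iota\equiv1$ for some $\iota\in\R^d$, and the noise is $\mathcal N(0,s^2)$ with a constant $s>0$. Let environment $\theta$ have context law proportional to $\exp\{\theta\mu^*(x)\}\,dP_{\mathcal X}$, coefficient $\beta+\theta s^2\iota$, and optimal value $V^*_\theta$. For every algorithm and every estimator $\check V_T$,
\[
\lim_{h\to\infty}\ \liminf_{T\to\infty}\ \sup_{|\theta|\le h/\sqrt T}T\,\E_\theta(\check V_T-V_\theta^*)^2\ge\sigma_*^2 .
\]
\end{prop}

\subsection{Asymptotic Normality under Persistent Exploration}

Let $m=\E\phi^*(x)$. Call a function $w(x,a)$ \emph{balancing} if $\Eb(w\phi)=m$. Under Assumption~\ref{as:lim} a bounded balancing function exists. Indeed, the vectors $\Eb(w\phi)$ with $w$ bounded form a subspace of $W$, and the choice $w=\mathrm{sign}(\phi^\top u)$ shows that no nonzero $u\in W$ is orthogonal to it.

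Write $1-\kappa_\infty(x)=\bar\pi\{\pi^*(x)\mid x\}$. If this is positive for all $x$, then $\phi^*(x)\in W$ holds automatically, and the inverse probability weight
\[
w^{DR}(x,a)=\frac{\I\{a=\pi^*(x)\}}{1-\kappa_\infty(x)}
\]
is balancing.

\begin{thm}[Asymptotic normality for weighted LEARN]\label{thm:persist}
Suppose Assumptions~\ref{as:mom} and \ref{as:lim} hold, the optimum is unique, and $M>\sup|w^0|$ for some balancing function $w^0$. Let $w$ minimize $\Eb w^2$ among balancing functions with $|w|\le M$. Then, for every fixed $\lambda>0$,
\[
\sqrt T(\widehat V_{T,M}-V^*)\overset{D}{\longrightarrow}\mathcal N(0,\sigma_M^2),\qquad
\widehat\sigma_{T,M}^2\overset{p}{\longrightarrow}\sigma_M^2:=\Var\{\mu^*(x)\}+\Eb(s^2w^2).
\]
In the separate-arm model, if $M>\sup w^{DR}$, then
\[
\sigma_M^2\le\sigma_{DR}^2-\Eb\{s^2(w^{DR}-w)^2\}.
\]
\end{thm}

This covers the remaining case of \citet{shen2024}, namely EG with $\epsilon_t\to\epsilon>0$. There both design matrices grow linearly, so the ridge estimates are consistent. The conditional probability of choosing $\pi^*(x)$ therefore tends to $1-\epsilon/2$, and the law of large numbers for martingale differences gives Assumption~\ref{as:lim}. Any $M>2$ is admissible.

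Some range condition is necessary. Suppose the allocation converges, the noise is $\mathcal N(0,s^2)$, and $m\notin W$. Take $u\perp W$ with $m^\top u=1$. Then $q_T=\E|u|_2^2\to0$, so we can choose $h_T\to\infty$ with $h_T^2q_T\to0$. The laws of the data at $\beta$ and at $\beta+h_Tu/\sqrt T$ have Kullback--Leibler divergence $h_T^2q_T/(2s^2)\to0$, while the optimal values differ by at least $h_T/\sqrt T$. No estimator has error $O_p(T^{-1/2})$ under both.

\section{Discussion}\label{sec:disc}

\subsection{Regret under LEARN}

LEARN only reads the log, so every regret guarantee of the algorithm is preserved. This does not contradict the trade-offs of \citet{ma2026}, which concern fixed linear functionals and uniform coverage. Our target depends on the actions that a no-regret algorithm already plays, and our two-sided guarantees hold for each fixed environment.

\subsection{Continuous Monitoring}

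The estimator also tracks the oracle average along the whole path of the experiment.

\begin{coro}[Almost sure approximation]\label{cor}
Suppose Assumption~\ref{as:mom} holds, the algorithm does not depend on the horizon, and $R_T/T\to0$ almost surely. Let $\lambda_T=2c_{d,K}\sigma\sqrt{\log\log T}$. Then, almost surely, $\widehat V_T\le\overline V_T$ for all large $T$, and
\[
\overline V_T-\widehat V_T=o\big(\sqrt{\log\log T/T}\big).
\]
\end{coro}

The error is thus negligible on the iterated-logarithm scale of sequential boundaries. No condition on ties or on the noise variances is needed here.

\bigskip
The results have limits. They use the linear reward model, as does the theorem they improve, and they give no protection against its misspecification. Two-sided coverage is not claimed uniformly over environments. With ties and no rate information, Theorem~\ref{thm:main}(ii) leaves the tolerance $\delta$. If tied actions have unequal noise variances, Theorem~\ref{thm:regret} still applies, but $\overline V_T$ itself may fail to be normal. We have not optimized $c_{d,K}$ or studied finite-sample performance numerically.

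\appendix
\section{Technical Proofs for Main Results}

Three auxiliary lemmas are stated and proved in Section~\ref{sec:aux}. We use two standard facts \citep[Sections 2.4 and 2.6]{vdvw}. Subsets of a Euclidean space that are Boolean combinations of a bounded number of polynomial inequalities of bounded degree form a Vapnik--Chervonenkis (VC) class. On such a class, the empirical measure of an i.i.d.\ sample converges uniformly almost surely. All classes below are of this form, so the suprema involved are measurable.

\subsection{Proof of Lemma~\ref{lem:pilot}}

\step{1} We express the error as an average of the noise. Compute \eqref{eq:pilot} from the first $n$ rounds, and put $A=(\Lambda^+)^{1/2}$ and $z_t=A\phi_t$. Then $\omega_t=\|z_t\|^{-1/2}$, and $n^{-1}\sum_t\omega_tz_tz_t^\top=A\Lambda A$ is an orthogonal projection. Taking traces gives
\begin{equation}\label{eq:trace}
\frac1n\sum_{t=1}^n\|z_t\|^{3/2}\le d .
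\end{equation}
Each $\phi_t$ lies in the range of $\Lambda$, so
\[
\phi_t^\top(\widetilde\beta-\beta)=z_t^\top v,\qquad v=\frac1n\sum_{i=1}^n\omega_iz_ie_i .
\]
By \eqref{eq:trace}, $\xi_n\le d^{2/3}\sqrt n\,\|v\|$.

\step{2} We bound $v$. Its $j$th coordinate is $n^{-1}\sum_tg_j(\phi_t)e_t$, where $g_j(\phi)=(A\phi)_j\|A\phi\|^{-1/2}$, and $g_j(\phi)=0$ if $A\phi=0$. By \eqref{eq:trace}, $\|g_j\|_{3,n}\le d^{1/3}$. For $y>0$,
\[
\{\phi:\pm g_j(\phi)>y\}=\{\pm(A\phi)_j>0\}\cap\{(A\phi)_j^4>y^4\|A\phi\|^2\}.
\]
Whatever the random matrix $A$ is, these sets belong to one VC class that depends only on $d$. By Lemma~\ref{lem:chain}, with probability at least $1-\delta$,
\[
\sqrt n\,|v_j|\le c\,d^{1/3}\sigma\sqrt{\log(\ee/\delta)}
\]
for all $j$ and all $T/2<n\le T$. The claim follows with $c_{d,K}=c\,d^{3/2}$.

\subsection{Proof of Lemma~\ref{lem:extra}}

Let $\zeta(x)=(\zeta_a(x))_{a\in\mathcal A}\in\R^{dK}$, where $\zeta_a(x)=\phi(x,a)$ if $a\in\mathcal A^*(x)$ and $\zeta_a(x)=\phi^*(x)$ otherwise. Let $Q$ be its law and $S$ the support of $Q$. We regard $h_u=\min_a|\zeta_a^\top u|$ as a function of $\zeta$. Put $\ell(\zeta)=\max_a\|\zeta_a\|$, so that $\ell\{\zeta(x)\}\le L(x)$.

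\step{1} We show that there is an integer $k\ge1$ such that, for all $u$,
\begin{equation}\label{eq:pop}
Q(h_u>1)\le1/k\quad\Longrightarrow\quad h_u\le k\ell\ \text{ on }S .
\end{equation}
Suppose not, and let $u_k$ violate \eqref{eq:pop} for each $k$. For any subsequence, the vectors $z$ for which $z^\top u_k$ stays bounded along it form a subspace $U$. Pass to a subsequence for which $\dim U$ is largest. Then $|z^\top u_k|\to\infty$ for every $z\notin U$, since otherwise a further subsequence would enlarge $U$.

The set $E=\{\zeta:\zeta_a\in U\text{ for some }a\}$ is closed, and $h_{u_k}\to\infty$ outside $E$. By Fatou's lemma,
\[
Q(E^c)\le\liminf_kQ(h_{u_k}>1)=0 .
\]
Hence $S\subseteq E$. The orthogonal projections of the $u_k$ on $U$ have norms bounded by some $C$, so $h_{u_k}\le C\ell$ on $E$. This contradicts the choice of $u_k$ once $k\ge C$.

\step{2} We pass to the sample. Let $G_T$ be the event on which all $\zeta(x_t)$, $t\le T$, lie in $S$, $\|L\|_{2,T}^2\le\E L(x)^2+1$, and
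\[
\sup_u\Big|\frac1T\sum_{t=1}^T\I\{h_u(x_t)>1\}-Q(h_u>1)\Big|\le\frac1{2k}.
\]
The sets $\{\zeta:h_u>1\}$ form a VC class, so almost surely $G_T$ holds for all large $T$. Take $\varepsilon_0=1/(2k)$ and $C_0=k$, and apply \eqref{eq:pop} to $u/y$.

\subsection{Proof of Theorem~\ref{thm:regret}}

If $\xi_T\le\lambda$, then $\beta\in\mathcal C_T(\lambda)$, which proves (i). For (ii), fix $b\in\mathcal C_T(\lambda)$ and put $u=b-\beta$. Then
\[
|u|_{4/3}\le\rho:=(\lambda+\xi_T)/\sqrt T .
\]
Let $B=\{t\le T:a_t\notin\mathcal A^*(x_t)\}$.

\step{1} We reduce the error to the rounds in $B$. A round outside $B$ contributes zero to $R_T$ and a nonnegative amount to $R_T(b)$. For a round in $B$, bound the maximum in $R_T(b)$ from below by the optimal action that attains $h_u(x_t)$. This gives
\begin{equation}\label{eq:split}
\frac{R_T-R_T(b)}{T}\le\frac1T\sum_{t\in B}|\phi_t^\top u|+\frac1T\sum_{t\in B}h_u(x_t).
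\end{equation}
By H\"older's inequality, the first term is at most $\rho\bar\kappa_T^{1/4}$.

\step{2} We bound the second term. Put $y=2\rho/\varepsilon_0$. Outside $B$ we have $h_u(x_t)\le|\phi_t^\top u|$, so Markov's inequality gives
\[
\#\{t\le T:h_u(x_t)>y\}\le|B|+T|u|_1/y\le\varepsilon_0T .
\]
By Lemma~\ref{lem:extra} and the Cauchy--Schwarz inequality, the second term in \eqref{eq:split} is at most $C_0y\|L\|_{2,T}\bar\kappa_T^{1/2}$. Both bounds are uniform in $b$. Hence (ii) holds with
\[
C_1=1+2C_0\{\E L(x)^2+1\}^{1/2}/\varepsilon_0 .
\]

\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:kappa}, $\bar\kappa_T=o_p(1)$.

\step{1} We treat the oracle average and the variance. In all three parts, $s^2(x_t,a_t)=s^2\{x_t,\pi^*(x_t)\}$ outside $B$, and $s^2\le\sigma^2$. Thus $T^{-1}\sum_ts^2(x_t,a_t)\to\E s^2\{x,\pi^*(x)\}$ in probability. Lemma~\ref{lem:clt} with $w\equiv1$ shows that
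\[
\sqrt T(\overline V_T-V^*)\overset{D}{\longrightarrow}\mathcal N(0,\sigma_*^2),
\]
and that the sample variance of $Y_t=\mu^*(x_t)+e_t$ tends to $\sigma_*^2$. For every $C>0$,
\[
\|r-Y\|_{2,T}^2\le4\|\beta\|^2\Big[C^2\bar\kappa_T+\frac1T\sum_{t=1}^TL(x_t)^2\I\{L(x_t)>C\}\Big].
\]
Letting $T\to\infty$ and then $C\to\infty$ shows that $\|r-Y\|_{2,T}=o_p(1)$. Hence $\widehat\sigma_T^2\to\sigma_*^2$ in probability.

\step{2} We prove (i). Uniqueness and $\bar\kappa_T=o_p(1)$ give Assumption~\ref{as:lim}, with $\bar\pi(\cdot\mid x)$ the point mass at $\pi^*(x)$. They also give
\[
\Big\|\frac1T\sum_{t=1}^T\{\phi^*(x_t)-\phi_t\}\Big\|\le2\|L\|_{2,T}\bar\kappa_T^{1/2}=o_p(1).
\]
Lemma~\ref{lem:proj}(ii) with unit weights yields $\widehat V_T=\overline V_T+o_p(T^{-1/2})$. Step~1 completes the proof of (i).

\step{3} We prove (ii) and (iii). Let $V_T'=\widehat V_T$ if $\xi_T\le\lambda$, and $V_T'=\overline V_T$ otherwise. By Theorem~\ref{thm:regret}, with probability tending to one,
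\[
0\le\sqrt T(\overline V_T-V_T')\le2C_1\lambda\bar\kappa_T^{1/4}.
\]
The right side is $o_p(1)$ in both parts, so $V_T'$ has the same limit law as $\overline V_T$. By Lemma~\ref{lem:pilot}, $\Pr(V_T'\ne\widehat V_T)$ is at most $\delta$ in (ii) and tends to zero in (iii). Both claims follow.

\subsection{Proof of Proposition~\ref{prop:eff}}

Let $Y_t=\mu^*(x_t)+r_t-\mu(x_t,a_t)$, where $\mu$ is the mean function at $\theta=0$, and let
\[
\Psi(\theta)=\log\E\exp\{\theta\mu^*(x)\}+\theta^2s^2/2 .
\]
The factors contributed by the algorithm cancel from the likelihood ratio, which equals $\exp\{\theta\sum_tY_t-T\Psi(\theta)\}$. The Fisher information is therefore $T\Psi''(\theta)$. Also $V_\theta^*=\Psi'(\theta)$ and $\Psi''(0)=\sigma_*^2$.

Rescale a smooth density that vanishes at $\pm1$ and has finite Fisher information $c_0$ to a prior on $[-h/\sqrt T,h/\sqrt T]$. Let $J_T$ be the prior mean of $\Psi''$. The van Trees inequality \citep{gill1995} bounds the Bayes risk from below by $J_T^2/(TJ_T+c_0T/h^2)$. Since $J_T\to\sigma_*^2$, the claim follows.

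\subsection{Proof of Theorem~\ref{thm:persist}}

We use the notation $\Pi$, $I$ and $\eta_T$ of Lemma~\ref{lem:proj}, and the two observations that precede it.

\step{1} We show that $\widehat m\to m$. By Lemma~\ref{lem:pilot}, $\beta\in\mathcal C_T(T^{1/4})$ with probability tending to one. By Lemma~\ref{lem:proj}(i), with probability tending to one every $b$ in this set then satisfies $\|\Pi(b-\beta)\|\le y_T:=2CT^{-1/4}$. Since $\phi^*(x_t)\in W$,
\begin{equation}\label{eq:lcb}
\mu^*(x_t)-y_TL(x_t)\le\underline\mu_t\le\mu(x_t,\widehat a_t)\le\mu^*(x_t)\qquad\text{for all }t\le T.
\end{equation}
Thus $\widehat a_t\ne\pi^*(x_t)$ implies $\Delta(x_t)\le y_TL(x_t)$. By \eqref{eq:near} and the law of large numbers, $\widehat m\to m$ in probability.

\step{2} We identify the limiting weights. On $W$ define the convex function
\[
J(\gamma)=\Eb H(\phi^\top\gamma)-m^\top\gamma .
\]
Since $H(y)\ge M|y|-M^2/2$ and $m=\Eb(w^0\phi)$,
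\[
J(\gamma)\ge(M-\sup|w^0|)\,\Eb|\phi^\top\gamma|-M^2/2 .
\]
The map $\gamma\mapsto\Eb|\phi^\top\gamma|$ is a norm on $W$. Hence $J$ is coercive, and its set of minimizers $\mathcal K$ is compact and nonempty.

Fix $\gamma_0\in\mathcal K$ and put $w=\psi(\phi^\top\gamma_0)$. The first-order condition says that $w$ is balancing. For each $y$, the number $\psi(y)$ minimizes the strongly convex function $z^2-2zy$ over $|z|\le M$. So every function $w'$ with $|w'|\le M$ satisfies, pointwise,
\begin{equation}\label{eq:strong}
w'^2\ge w^2+2(w'-w)\phi^\top\gamma_0+(w'-w)^2 .
\end{equation}
If $w'$ is balancing, the middle term has $\Eb$-mean zero. Thus $w$ is the minimizer named in the theorem, and it is unique up to null sets. In particular, $\Eb|\psi(\phi^\top\gamma)-w|=0$ for all $\gamma\in\mathcal K$.

\step{3} We show that the estimated weights converge. The first-order condition of \eqref{eq:gamma} is $T^{-1}\sum_t\widehat w_t\phi_t+\widehat\gamma/T=\widehat m$. Put $\gamma_T=\Pi\widehat\gamma$ and project this equation on $W$:
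\[
\frac1T\sum_{t\in I}\psi(\phi_t^\top\gamma_T)\phi_t+\frac{\gamma_T}{T}
=m_T:=\Pi\Big(\widehat m-\frac1T\sum_{t\notin I}\widehat w_t\phi_t\Big).
\]
The average over $t\notin I$ has norm at most $M\|L\|_{2,T}\eta_T^{1/2}$, so $m_T\to m$ in probability. The display says that $\gamma_T$ minimizes over $W$ the convex function
\[
\gamma\mapsto\frac1T\sum_{t\in I}H(\phi_t^\top\gamma)-m_T^\top\gamma+\frac{\|\gamma\|^2}{2T}.
\]
This function converges to $J$ pointwise in probability. For convex functions such convergence is uniform on compact sets \citep{pollard1991}. As $J$ is coercive, $\gamma_T=O_p(1)$ and its distance from $\mathcal K$ is $o_p(1)$.

Write $w_t=\psi(\phi_t^\top\gamma_0)$. The function $\gamma\mapsto T^{-1}\sum_t|\psi(\phi_t^\top\gamma)-w_t|$ is Lipschitz with constant $\|L\|_{1,T}=O_p(1)$, and it tends to zero in probability at each point of the compact set $\mathcal K$. It is therefore $o_p(1)$ at $\gamma_T$. Since $\widehat w_t=\psi(\phi_t^\top\gamma_T)$ on $I$ and all weights are bounded,
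\begin{equation}\label{eq:wconv}
\|\widehat w-w\|_{p,T}=o_p(1)\qquad\text{for every }1\le p<\infty .
\end{equation}

\step{4} We prove normality. By \eqref{eq:wconv}, $T^{-1}\sum_t\{\phi^*(x_t)-\widehat w_t\phi_t\}\to m-\Eb(w\phi)=0$ in probability. Lemma~\ref{lem:proj}(ii) gives
\[
\widehat V_{T,M}=\frac1T\sum_{t=1}^T\{\mu^*(x_t)+\widehat w_te_t\}+o_p(T^{-1/2}).
\]
The level sets of $\phi\mapsto\psi(\phi^\top\gamma)-\psi(\phi^\top\gamma_0)$ are Boolean combinations of a bounded number of half-spaces. By Lemma~\ref{lem:chain} and \eqref{eq:wconv} with $p=3$, replacing $\widehat w_t$ by $w_t$ changes the average by $o_p(T^{-1/2})$. Lemma~\ref{lem:clt} now gives the normal limit.

\step{5} We treat the variance. We have $|\widetilde\beta-\beta|_2\le T^{1/6}|\widetilde\beta-\beta|_{3/2}=o_p(1)$ and
\[
\|(\widehat w-w)e\|_{2,T}\le\|\widehat w-w\|_{4,T}\|e\|_{4,T}=o_p(1).
\]
Together with \eqref{eq:lcb}, these show that $\underline\mu_t+\widehat w_t(r_t-\phi_t^\top\widetilde\beta)$ differs from $\mu^*(x_t)+w_te_t$ by $o_p(1)$ in $\|\cdot\|_{2,T}$. Lemma~\ref{lem:clt} gives $\widehat\sigma_{T,M}^2\to\sigma_M^2$ in probability.

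Finally, in the separate-arm model $\sigma_a^2\phi(x,a)^\top\gamma_0=\phi(x,a)^\top\gamma_1$, where $\gamma_1$ is obtained by multiplying the $a$th block of $\gamma_0$ by $\sigma_a^2$. Take $w'=w^{DR}$ in \eqref{eq:strong}, multiply by $\sigma_a^2$, and apply $\Eb$. The middle term vanishes because both functions are balancing. Since $\Eb\{s^2(w^{DR})^2\}=\sigma_{DR}^2-\Var\{\mu^*(x)\}$, this is the stated comparison.

\subsection{Proof of Corollary~\ref{cor}}

Apply Lemma~\ref{lem:pilot} with $T=2^k$ and $\delta=k^{-2}$. By the Borel--Cantelli lemma, almost surely, for all large $k$ and all $2^{k-1}<n\le2^k$,
\[
\xi_n\le c_{d,K}\sigma\sqrt{1+2\log k}\le\lambda_n .
\]
Almost surely $G_T$ holds for all large $T$, and $\bar\kappa_T\to0$ by \eqref{eq:kappa}. Theorem~\ref{thm:regret} then gives $0\le\sqrt T(\overline V_T-\widehat V_T)\le2C_1\lambda_T\bar\kappa_T^{1/4}$ for all large $T$.

\subsection{Results and Proofs for Auxiliary Lemmas}\label{sec:aux}

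\begin{lemma}\label{lem:chain}
Let $\mathcal S$ be a class of subsets of $\R^d$ with VC dimension at most $\nu$, where $\nu\ge1$. There is a constant $c=c(\nu,K)$ such that, for every algorithm, every $T$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $T/2<n\le T$, and all functions $g$ whose level sets $\{g>y\}$ and $\{-g>y\}$, $y>0$, lie in $\mathcal S$,
\[
\Big|\frac1{\sqrt n}\sum_{t=1}^ng(\phi_t)e_t\Big|\le c\,\sigma\sqrt{\log(\ee/\delta)}\,\|g\|_{3,n},
\qquad \|g\|_{3,n}^3=\frac1n\sum_{t=1}^n|g(\phi_t)|^3 .
\]
\end{lemma}

\noindent\textbf{Proof:} The constants $c_1,c_2,c_3$ below depend only on $\nu$ and $K$.

\step{1} We condition on $x_1,\dots,x_T$. The contexts after round $t$ are independent of $\mathcal H_t$. Hence $e_t$ remains centered and $\sigma$-subgaussian given $\mathcal H_{t-1}$, $a_t$ and all the contexts. For a fixed $f:\{1,\dots,T\}\times\mathcal A\to\{-1,0,1\}$, put
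\[
Z_n(f)=\sum_{t\le n}f(t,a_t)e_t,\qquad N_n(f)=\sum_{t\le n}f(t,a_t)^2 .
\]
Then $\exp\{\theta Z_n(f)-\theta^2\sigma^2N_n(f)/2\}$ is a supermartingale. For $q,l>0$, the maximal inequality with $\theta=\pm\sqrt{2l/(q\sigma^2)}$ gives
\begin{equation}\label{eq:ville}
\Pr\big\{\exists n\le T:\ N_n(f)\le q,\ |Z_n(f)|>\sigma\sqrt{2ql}\big\}\le2\ee^{-l}.
\end{equation}

\step{2} We chain over sets. Identify $S\in\mathcal S$ with the binary vector $(t,a)\mapsto\I\{\phi(x_t,a)\in S\}$ of length $KT$. For $0\le j\le\log_2T$, let $\mathcal S_j$ be a maximal family of these vectors with pairwise Hamming distances at least $2^j$. By \citet[Theorem 1]{haussler1995},
\[
|\mathcal S_j|\le P_j:=\ee(\nu+1)(2\ee KT/2^j)^\nu .
\]
Each $S$ is at distance less than $2^j$ from some $S_j\in\mathcal S_j$. In particular, $S_0=S$.

At level $j$, apply \eqref{eq:ville} with $q=2^{j+2}$ and $l=l_j:=\log\{8P_j^2T/(2^j\delta)\}$. Apply it to every member of $\mathcal S_j$ and, below the top level, to every difference of a member of $\mathcal S_j$ and a member of $\mathcal S_{j+1}$. There are at most $2P_j^2$ such functions, so the total failure probability is at most $\sum_j2^j\delta/(2T)\le\delta$. Work on the complementary event, and note that $l_j\le c_1\log(\ee/\delta)(T/2^j)^{1/5}$.

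Suppose $2^i\le N_n(S)<2^{i+1}$. Then $N_n(S_i)\le2^{i+2}$, and $N_n(S_j-S_{j+1})\le2^{j+2}$ for $j<i$. Since $Z_n(S)=Z_n(S_i)+\sum_{j<i}Z_n(S_j-S_{j+1})$,
\[
|Z_n(S)|\le\sigma\sum_{j\le i}\sqrt{2^{j+3}l_j}\le c_2\,\sigma\sqrt{\log(\ee/\delta)}\;T^{1/10}N_n(S)^{2/5}.
\]
The final bound also holds when $N_n(S)=0$. For $n>T/2$ we obtain
\[
|Z_n(S)|\le D\sqrt n\,\{N_n(S)/n\}^{2/5},\qquad D=c_3\,\sigma\sqrt{\log(\ee/\delta)} .
\]

\step{3} We integrate over level sets. Let $G=\|g\|_{3,n}$. By Markov's inequality, $N_n(\{\pm g>y\})/n\le\min\{1,(G/y)^3\}$. Therefore
\begin{align*}
\Big|\sum_{t\le n}g(\phi_t)e_t\Big|
&=\Big|\int_0^\infty\big[Z_n(\{g>y\})-Z_n(\{-g>y\})\big]\,dy\Big|\\
&\le2D\sqrt n\int_0^\infty\min\{1,(G/y)^{6/5}\}\,dy=12DG\sqrt n .
\end{align*}
This proves the lemma.

\medskip
We record two observations that hold under Assumption~\ref{as:mom}. First, by truncation, the convergence in Assumption~\ref{as:lim} extends to all $f$ with $|f(x,a)|\le C\{1+L(x)^2\}$. Second, if $y_T=o_p(1)$, then
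\begin{equation}\label{eq:near}
\frac1T\sum_{t=1}^TL(x_t)\,\I\{\Delta(x_t)\le y_TL(x_t)\}=o_p(1).
\end{equation}
To see this, replace $y_T$ by a fixed $y>0$, apply the law of large numbers, and let $y\downarrow0$.

\begin{lemma}\label{lem:proj}
Suppose Assumptions~\ref{as:mom} and \ref{as:lim} hold and the optimum is unique. Let $\Pi$ be the orthogonal projection on $W$, let $I=\{t\le T:\phi_t\in W\}$, and let $\eta_T=1-|I|/T$.

(i) We have $\eta_T=o_p(1)$. There is a constant $C$ such that, with probability tending to one, $\|\Pi u\|\le C|u|_1$ for all $u\in\R^d$.

(ii) Let $\widehat w_1,\dots,\widehat w_T\in[-M,M]$ be any data-dependent weights such that
\[
g_T:=\frac1T\sum_{t=1}^T\{\phi^*(x_t)-\widehat w_t\phi_t\}=o_p(1).
\]
For fixed $\lambda>0$, the function $F$ in \eqref{eq:weighted} satisfies
\[
\inf_{b\in\mathcal C_T(\lambda)}F(b)=\frac1T\sum_{t=1}^T\{\mu^*(x_t)+\widehat w_te_t\}+o_p(T^{-1/2}).
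\]
\end{lemma}

\noindent\textbf{Proof:} Note that the average on the right equals $F(\beta)$.

\step{1} We prove (i). Since $\Eb\,\I(\phi\notin W)=0$, we have $\eta_T=o_p(1)$. The function $v\mapsto T^{-1}\sum_{t\in I}|\phi_t^\top v|$ is Lipschitz with constant $O_p(1)$. It therefore converges in probability to $\Eb|\phi^\top v|$, uniformly on the unit sphere of $W$, where the limit is bounded away from zero. Now use $\phi_t^\top u=\phi_t^\top\Pi u$ for $t\in I$.

\step{2} We prove the lower bound in (ii). Let $b=\beta+u\in\mathcal C_T(\lambda)$ and $v=\Pi u$. By Lemma~\ref{lem:pilot} and part (i), $|u|_{4/3}$ and $\|v\|$ are $O_p(T^{-1/2})$, uniformly in $b$. Bound each maximum in $F(b)$ from below by the action $\pi^*(x_t)$. Since $\phi^*(x_t)\in W$,
\[
F(b)-F(\beta)\ge g_T^\top u=g_T^\top v-\frac1T\sum_{t\notin I}\widehat w_t\phi_t^\top(u-v).
\]
The first term is $o_p(T^{-1/2})$. By H\"older's inequality, the second has absolute value at most
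\[
M\eta_T^{1/4}\big(|u|_{4/3}+\|v\|\,\|L\|_{2,T}\big)=o_p(T^{-1/2}).
\]

\step{3} We prove the upper bound. The set $\mathcal C_T(\lambda)$ need not contain $\beta$, so we construct a substitute. Put $v=\Pi(\widetilde\beta-\beta)$ and $b=\beta+v$. Then $\|v\|=O_p(T^{-1/2})$, and $\phi_t^\top(b-\widetilde\beta)=0$ for $t\in I$. H\"older's inequality gives
\[
|b-\widetilde\beta|_{4/3}\le\eta_T^{1/12}|b-\widetilde\beta|_{3/2}
\le\eta_T^{1/12}\big(\|v\|\,\|L\|_{2,T}+\xi_T/\sqrt T\big)=o_p(T^{-1/2}).
\]
Thus $b\in\mathcal C_T(\lambda)$ with probability tending to one. By uniqueness of the optimum,
\[
0\le\max_a\phi(x_t,a)^\top b-\phi^*(x_t)^\top b\le2\|v\|L(x_t)\,\I\{\Delta(x_t)\le2\|v\|L(x_t)\}.
\]
Averaging and using \eqref{eq:near}, we get $F(b)-F(\beta)=g_T^\top v+o_p(T^{-1/2})=o_p(T^{-1/2})$. This proves the lemma.

\begin{lemma}\label{lem:clt}
Suppose Assumption~\ref{as:mom} holds. Let $w$ be a fixed bounded measurable function, and write $w_t=w(x_t,a_t)$ and $s_t^2=s^2(x_t,a_t)$. Suppose $T^{-1}\sum_tw_t^2s_t^2$ tends in probability to a constant $\tau^2$, and put $Y_t=\mu^*(x_t)+w_te_t$. Then
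\[
\frac1{\sqrt T}\sum_{t=1}^T(Y_t-V^*)\overset{D}{\longrightarrow}\mathcal N\big(0,\Var\{\mu^*(x)\}+\tau^2\big),
\]
and the sample variance of the $Y_t$ tends in probability to the same variance.
\end{lemma}

\noindent\textbf{Proof:} Split each round in two, revealing first $(x_t,a_t)$ and then $r_t$. The $2T$ terms $\mu^*(x_t)-V^*$ and $w_te_t$ are martingale differences. Their conditional variances, summed and divided by $T$, tend to $\Var\{\mu^*(x)\}+\tau^2$. Their squares are uniformly integrable, which gives the Lindeberg condition. The martingale central limit theorem \citep[Corollary 3.1]{hall1980}, with a constant limiting variance, proves the first claim. For the second, write
\[
(Y_t-V^*)^2=\{\mu^*(x_t)-V^*\}^2+w_t^2s_t^2+\big[2\{\mu^*(x_t)-V^*\}w_te_t+w_t^2(e_t^2-s_t^2)\big].
\]
The bracket is a martingale difference with bounded second moment, so its average is $o_p(1)$. The averages of the other two terms tend to $\Var\{\mu^*(x)\}$ and $\tau^2$, and the average of the $Y_t$ tends to $V^*$. This proves the lemma.

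\end{document}
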